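# Approximating Linear Correlated Equilibria of Shallow Games in Almost-Linear Memory: An Analysis of Capped Regression Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Function approximation lets a regret minimizer do without its table of regrets, but the resulting bounds contain an approximation error that need not be small. The table is especially large for correlated equilibria. For a player with $N$ sequences, linear swap regret, which controls linear and extensive-form correlated equilibria, is defined by $N^2$ cumulative quantities. We replace them with a sparse approximator and make no realizability assumption. For every $\delta\in(0,1]$ and every perfect-recall decision problem of depth $H$, a randomized learner with full-information feedback reaches expected average linear swap regret $\varepsilon$ in $(N/\varepsilon)^{O(1/\delta)}$ rounds. It takes polynomial time per round, uses $\tilde O(N^{1+\delta}H^2\varepsilon^{-10})$ bits including scratch space, and tolerates an adversary who sees its memory. This is almost linear when $H$ and $1/\varepsilon$ are $N^{o(1)}$, and linear memory is needed even for external regret. Almost-linear memory is special to transformations of degree one. For each fixed degree $k\ge2$, reaching a sufficiently small inverse-polylogarithmic average regret in polynomially many rounds requires $\tilde\Omega(N^k)$ bits, already at depth one.

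## 1 Introduction

**Counterfactual regret minimization (CFR)** [21] stores one regret for each of a player's $N$ sequences. **Regression CFR** [18] and its neural descendants [4] predict these regrets with a function approximator. D'Orazio, Morrill, Wright and Bowling [8] extended the analysis of this idea to the $(\Phi,f)$-regret-matching algorithms of Greenwald *et al.* [13], which allow general link functions $f$ and general sets of transformations $\Phi$. They proposed using the added generality to approximate correlated equilibria and **extensive-form correlated equilibria (EFCE)** [17]. Their bounds grow with the error in the link outputs, which leaves open whether a small approximator can keep that error under control.

The question matters more as $\Phi$ grows. The transformations that define EFCE are linear maps on the strategy space [10], and regret against all linear maps, called **linear swap regret**, can be minimized in polynomial time [12, 20]. Later work extended this to general convex sets and improved the rates [6, 2]. These methods work with $N\times N$ matrices, so their memory is at least the square of CFR's. The multiscale reductions of Dagan *et al.* [5] and Peng and Rubinstein [15] avoid the matrix, but need a number of rounds exponential in $1/\varepsilon$. Memory has been studied closely for external regret over a single set of actions [16, 14]. We know of no earlier learner for linear swap regret in extensive-form games that combines subquadratic space with a number of rounds polynomial in $N$ and $1/\varepsilon$.

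There is reason to expect that none exists. Take one information state with about $N/2$ actions, alongside about $N/4$ binary states. A linear transformation can make each binary choice an arbitrary function of the action at the large state. A single comparator then takes $\Theta(N^2)$ bits to describe. The example also shows that compressing a separate learner at each information state is not enough, since the transformations couple different states.

This paper shows that a learner can compete with all of these comparators using much less memory than it takes to write one down. At depth $H$, a randomized learner with $\tilde O(N^{1+\delta}H^2\varepsilon^{-10})$ bits reaches expected average regret $\varepsilon$ in $(N/\varepsilon)^{O(1/\delta)}$ rounds of full-information feedback (Theorem 3). For shallow games and moderate accuracy, meaning that $H$ and $1/\varepsilon$ are $N^{o(1)}$, correlated play thus needs almost the same memory as tabular CFR. We also show that polynomially fast learning to inverse-polylogarithmic accuracy requires nearly quadratic memory once transformations of degree two are allowed (Theorem 4).

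The main idea is a reduction to a **capped** problem. There the learner must stay below a multiple of a fixed strategy, and is responsible only for rewards on sequences where it has not reached the cap. Other rewards pass to a slower learner, which chooses the cap. The slower learner never needs to know the strategies that were played. Each learner then has an almost linear number of sampled rewards to remember, and a sparse approximator of its link outputs lets it reconstruct its own past.

We first describe sequential decision problems and the reduction. We then solve the capped problem with a polynomial link function and regression. Finally, we give the consequences for extensive-form games and the lower bound.

## 2 Sequential Decision Problems

### 2.1 Background

A perfect-recall decision problem has a set $\Sigma$ of $N\ge2$ **sequences**, including the empty sequence $\varnothing$. Each **information state** $s$ has a parent sequence, and $\Sigma(s)$ is the set of sequences that extend the parent by one action at $s$. We write $\mathcal S(b)$ for the information states with parent $b$. The **depth** $H$ is the largest number of actions in a sequence.

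A **flow** is a vector $x\in\mathbb R_+^\Sigma$ with $\sum_{a\in\Sigma(s)}x(a)=x(b)$ whenever $s\in\mathcal S(b)$. Its **mass** is $x(\varnothing)$. The set $Q$ of sequence-form **strategies** consists of the flows of mass one. For $z\ge0$, let $\|z\|$ be the least mass of a flow that dominates $z$. This quantity is monotone, homogeneous and subadditive. Inequalities, minima, absolute values and positive parts of vectors and matrices are taken entrywise.

We use the **balanced strategy** $\mu$ (Lemma 3), which satisfies

$$\mu(b)\ge\frac1N\quad\text{for all } b,\qquad \sum_b\frac{x(b)}{\mu(b)}=N\quad\text{for all }x\in Q. \tag{1}$$

#### 2.1.1 Strategy Transformations

Zhang, Farina and Sandholm [20] describe linear transformations by a deviator who alternates between acting and asking a mediator for recommendations. Its positions form an acyclic graph with root $(\varnothing,\varnothing)$. For sequences $a,b$ and information states $s,s'$:

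- Node $(b,a)$ has children $(s,a)$ for $s\in\mathcal S(b)$.
- Node $(s,a)$ is a **choice node**. Its children are $(b,a)$ for $b\in\Sigma(s)$, and $(s,s')$ for $s'\in\mathcal S(a)$.
- Node $(s,s')$ has children $(s,a)$ for $a\in\Sigma(s')$.

A path contains at most $2H$ choice nodes, and each has at most $2N$ children.

Put a probability distribution on the edges leaving each choice node, and weight one on all other edges. The weight of a path is the product of its edge weights. Let $A(b,a)$ be the total weight of the paths from the root to $(b,a)$, and let $\Phi$ be the set of matrices obtained in this way. These matrices represent exactly the linear maps from $Q$ to $Q$ (Theorem 5). They are nonnegative, which is essential below.

#### 2.1.2 Regret

In round $t$ the learner chooses $x_t\in Q$. It then observes a reward vector $r_t\ge0$ such that $\langle x,r_t\rangle\le1$ for all $x\in Q$. Its **linear swap regret** is

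$$R_T=\max_{A\in\Phi}\sum_{t=1}^T\langle Ax_t-x_t,r_t\rangle .$$

In our upper bounds, the adversary sees $x_t$, the learner's memory and all past random choices. Memory is measured in bits and includes scratch space. The learner may draw uniform integers from any specified range. The notation $\tilde O$ and $\tilde\Omega$ hides powers of logarithms of $N$ and of the inverse accuracy.

### 2.2 Capped Regret Minimization

Fix integers $2\le w\le N$ and $\tau\ge1$, and a positive multiple $\Lambda$ of $N$. A number is **on the grid** if it is a multiple of $1/\Lambda$. The grid serves only to control precision.

**Definition 1 (Capped problem).** The learner is given a strictly positive strategy $\bar x$ on the grid, and its **cap** is $m=w\bar x$. In each of $\tau$ steps it outputs a strictly positive strategy $x_t\le m$ on the grid. It then receives a vector $g_t\ge0$ such that

1. $g_t(b)=0$ whenever $x_t(b)=m(b)$;
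2. $\langle x_t,g_t\rangle\le1$;
3. $\langle x,g_t\rangle\le N$ for all $x\in Q$.

The learner may **halt** at the start of a step. From then on it outputs $\bar x$ and receives zero. It is **$\alpha$-accurate** if, against every adversary, it halts with probability at most $\alpha$ and

$$\mathbb E\max_{A\in\Phi}\sum_{t=1}^\tau\langle Ax_t-x_t,g_t\rangle\le\alpha\tau .$$

**Theorem 1.** *Let $c=\lfloor\log_wN\rfloor+1$. Given an $\alpha$-accurate capped learner, there is a learner that runs $c$ copies of it at a time and has $\mathbb E R_T\le4c\alpha T$ for all $T\ge\tau^c$.*

*Proof.* Call the copies levels $1,\dots,c$, and let $x^{(j)}$ be the current output of level $j$. Let $x^{(c+1)}$ be the average of $N$ pure strategies, one reaching each sequence. It is on the grid and its entries are at least $1/N$.

Level $j$ takes one step every $\tau^{j-1}$ rounds. It restarts every $\tau^j$ rounds with $\bar x=x^{(j+1)}$, which stays fixed until the next restart. The combined learner plays $x^{(1)}$.

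Put $y_j=w^{j-1}x^{(j)}$. The caps give

$$y_1\le y_2\le\dots\le y_{c+1}.$$

Since $w^c>N$, every entry of $y_{c+1}$ exceeds one. Each sequence $b$ therefore has a first index $j\le c$ with $y_j(b)<y_{j+1}(b)$, and at that index $y_j(b)=y_1(b)$. Split the round's reward as $r=\sum_jr^{(j)}$ according to this index. For every $A\in\Phi$, nonnegativity gives $Ay_1\le Ay_j$, so

$$\langle Ay_1-y_1,r\rangle\le\sum_{j=1}^c\langle Ay_j-y_j,r^{(j)}\rangle . \tag{2}$$

At the end of each of its steps, level $j$ receives the average of $w^{j-1}r^{(j)}$ over the rounds of that step. In rounds when some level is halted, we replace $r$ by zero for all levels. Condition 1 holds by the choice of index. Condition 2 holds because $\langle y_j,r^{(j)}\rangle=\langle y_1,r^{(j)}\rangle\le1$. Condition 3 holds because $w^{j-1}\le N$.

Pad unfinished runs with zero rewards. Level $j$ has at most $2T/\tau^j$ runs. In expectation, each contributes at most $\alpha\tau^j$ to the maximum over $A$ of the summed right side of (2). Each also spends at most $\alpha\tau^j$ rounds halted in expectation, and such a round costs at most one. Summing over runs and levels gives the bound. ∎

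Peng and Rubinstein [14] also divide work between short-term and long-term learners, for external regret. The additional difficulty here is that a comparator's reward depends on what was played. Inequality (2) removes that dependence by replacing the played strategy with a slower one that dominates it.

**The remaining technical proofs are in Appendix B.**

### 2.3 The Polynomial Link Function

We need two tools. The first places a requested vector under a cap and completes it to a flow. It denies a request only where the cap is reached.

**Lemma 1.** *Let $m$ be a flow of mass at least $\lambda\ge0$, and let $z\ge0$. With $O(N)$ arithmetic operations one can compute a flow $d=\operatorname{Fill}(z,m,\lambda)\le m$ of mass $\lambda$ such that $d\ge\min(z,m)$ whenever $\|z\|\le\lambda$. If the inputs are on the grid, so is $d$.*

The second chooses a transformation. Fix $\gamma\le1/20$ with $1/\gamma$ an integer, and set

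$$p=\left\lceil\frac{2H\ln(2N)}\gamma\right\rceil,\qquad \eta=\frac{\gamma}{2pH}.$$

Given a strictly positive matrix $G$ of cumulative gains, define a value $\Psi_u$ at every node of the deviator's graph. At a choice node it is the $\ell_p$ norm of the children's values. At any other node it is their sum, plus $G(b,a)$ if the node is $(b,a)$. Let $\Psi(G)$ be the value of the root, and let $J(G)=\nabla\Psi(G)$. This gradient weights the children $v$ of a choice node in proportion to $\Psi_v^{p-1}$, which is the polynomial link of [13, 8].

**Lemma 2.** *For strictly positive $G$ and $G'$:*

*(a) $\langle A,G\rangle\le\Psi(G)=\langle J(G),G\rangle$ for every $A\in\Phi$, and $J(G)\le e^\gamma A$ for some $A\in\Phi$.*

*(b) If $G\le G'\le(1+\eta)G$, then $\Psi(G')-\Psi(G)\le e^\gamma\langle J(G),G'-G\rangle$.*

*(c) If $G\le G'$, then $\langle G,|J(G')-J(G)|\rangle\le4pH\,(\Psi(G')-\Psi(G))$.*

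Parts (a) and (b) bound regret. Part (c) bounds how far the link output moves, and hence how often an approximation of it becomes outdated.

### 2.4 A Regression Learner for the Capped Problem

Set

$$L=\left\lceil\frac{\ln(N/\gamma)}\gamma\right\rceil,\qquad W=\frac{12wL}\gamma,\qquad \tau=\frac{3LWwN}{\gamma\eta},\qquad F=40\tau,$$

$$n=\left\lceil2W^2\ln\frac{16F(3LwN^2)^4}{\gamma}\right\rceil,\qquad \Lambda=NW\gamma^{-L}.$$

The output will be a sum of flows $d^0,\dots,d^L$, called **layers**. Their masses are $\lambda_l=\gamma(1-\gamma)^l$ for $l<L$ and $\lambda_L=(1-\gamma)^L$, which sum to one. Layer $l$ learns to compete with all transformations of layer $l-1$. Replacing a fixed point by such a chain follows [5, 15, 19].

**The approximator.** For each $l\in\{1,\dots,L\}$ and each sequence $b$ there is a **predictor**. It consists of a scale $M^l(b)$, which is a positive integer multiple of $\mu(b)$, and a list $a_1,\dots,a_n\in\Sigma\cup\{\bot\}$. On input $d\le m$ it returns

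$$P^l(d)(b)=\frac{M^l(b)}n\sum_{i=1}^n\frac{d(a_i)}{m(a_i)},$$

where $\bot$ contributes zero. Initially $M^l=\mu$ and all list entries are $\bot$.

Write $\lfloor\cdot\rfloor_\Lambda$ for rounding down to the grid. A **forward pass** computes the layers in order:

$$z^0=\Big\lfloor\frac4W\sum_{l=1}^LM^l\Big\rfloor_\Lambda,\qquad z^l=\Big\lfloor(1-2\gamma)\Big(P^l(d^{l-1})-\frac{M^l}W\Big)^+\Big\rfloor_\Lambda\quad(l\ge1),$$

$$d^l=\operatorname{Fill}\Big(z^l,\ m-\sum_{i<l}d^i,\ \lambda_l\Big).$$

**The targets.** Let $U(b,a)=Wm(a)/\mu(b)$. At step $t$, the gain matrix of layer $l$ is

$$G^l_t=\frac U\eta+\sum_{i<t}\hat g_i\,(d_i^{l-1})^\top,$$

where $d_i^{l-1}$ is the layer played at step $i$ and $\hat g_i$ is the sampled reward defined below. Let $B^l_t$ be a deterministic numerical approximation of the link output, with

$$e^{-\gamma/\tau}J(G^l_t)\le B^l_t\le J(G^l_t).$$

The predictor for $(l,b)$ is **valid** in the current forward pass if

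$$M^l(b)\le(B^l_tm)(b)+2\mu(b)\quad\text{and}\quad\big|P^l(d^{l-1})(b)-(B^l_td^{l-1})(b)\big|\le\frac{M^l(b)}W. \tag{3}$$

**Step $t$.**

1. Run a forward pass. If some predictor is invalid, **refit** the first one and repeat. To refit $(l,b)$, set $M^l(b)=\mu(b)\lceil(B^l_tm)(b)/\mu(b)\rceil$. Draw each list entry independently, equal to $a$ with probability $B^l_t(b,a)m(a)/M^l(b)$ and to $\bot$ otherwise. Halt on completing the $F$th refit of the run.
2. Once all predictors are valid, output $x_t=\sum_{l=0}^Ld^l$ and receive $g_t$.
3. Draw $b_t=b$ with probability $\mu(b)g_t(b)/W$, and $b_t=\bot$ otherwise. Let $\hat g_t$ have the single nonzero entry $W/\mu(b_t)$ at $b_t$, or be zero if $b_t=\bot$.

Apart from its cap, the learner keeps only a chronological **log** of its refits and the samples $b_t$. The matrices $G^l_t$ and $B^l_t$ are never stored. Their rows are recomputed from the log when needed.

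**Theorem 2.** *This capped learner is $9\gamma$-accurate. It uses $\tilde O(Nw^4H^2\gamma^{-10})$ bits and $\operatorname{poly}(N/\gamma)$ time per step.*

As in [8], the relevant approximation error is the error in the link output. Here the learner tests that error on the current input, and layer $0$ holds a reserve that pays for it. The main work is to show that few refits are needed even though the adversary sees the predictors.

## 3 Extensive-Form Games

### 3.1 Background

Consider a finite perfect-recall game with any number of players and utilities in $[0,1]$. Once the other players' strategies are fixed, a player's expected utility is $\langle x,r\rangle$. The entry $r(b)$ sums the utilities of the terminal histories in which the player's own sequence is $b$, weighted by the reach probabilities of chance and the other players. This $r$ is a reward vector in the sense of Section 2.1.2. We treat it as feedback and do not count the cost of producing it.

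A distribution over pure strategy profiles is an **$\varepsilon$-linear correlated equilibrium** if no player gains more than $\varepsilon$ by applying a linear transformation to its strategy [12]. It is then also an $\varepsilon$-EFCE, because the trigger deviations that define EFCE are linear [10].

### 3.2 Linear Transformations

**Theorem 3.** *Consider a perfect-recall decision problem with $N$ sequences and depth $H$. For every $\varepsilon\in(0,1]$ and integer $2\le w\le N$, there is a randomized full-information learner that uses*

$$\tilde O(Nw^4H^2\varepsilon^{-10})$$

*bits and $\operatorname{poly}(N/\varepsilon)$ time per round. Against every adaptive adversary it satisfies*

$$\mathbb ER_T\le\varepsilon T\qquad\text{for all }T\ge T_0=(N/\varepsilon)^{O(\log N/\log w)}.$$

*In particular, for every $\delta\in(0,1]$, memory $\tilde O(N^{1+\delta}H^2\varepsilon^{-10})$ suffices with $T_0=(N/\varepsilon)^{O(1/\delta)}$.*

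*Proof.* Round rewards down to multiples of $1/\lceil2N/\varepsilon\rceil$. This changes the regret by at most $\varepsilon T/2$. Apply Theorems 1 and 2 with $\gamma=1/\lceil72c/\varepsilon\rceil$. The expected regret on the rounded rewards is at most $36c\gamma T\le\varepsilon T/2$. Moreover, $\tau=(N/\varepsilon)^{O(1)}$ and $c\le2\log N/\log w$. Besides its capped learner, each level needs only a counter and a vector of accumulated rewards. For the last claim take $w=\lceil N^{\delta/4}\rceil$. ∎

Taking $w=2$ gives memory $\tilde O(NH^2\varepsilon^{-10})$ with quasi-polynomially many rounds.

**Corollary 1.** *In a game as above, let every player run the learner of Theorem 3, and let $T$ be at least every player's $T_0$. Stop at a common, uniformly random round $t\le T$, and let each player independently sample a pure strategy from its current strategy. The resulting profile is distributed as an $\varepsilon$-linear correlated equilibrium, and hence as an $\varepsilon$-EFCE.*

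*Proof.* By linearity, a player's gain from $A\in\Phi$ is $\frac1T\mathbb E\sum_t\langle Ax_t-x_t,r_t\rangle\le\varepsilon$. ∎

No average policy has to be stored.

The exponent of $N$ in Theorem 3 cannot go below one, even for external regret. Take $h=\lfloor(N-1)/2\rfloor$ parallel binary states, each with a fixed, uniformly random correct action. In every round, reward the correct action at a random state. For fixed random choices, a learner with $S$ bits has at most $2^S$ possible strategies in that round. By Hoeffding's lemma, the best of them earns at most $1/2+\sqrt{S/h}$ in expectation, while the correct strategy earns one. Average regret below $1/4$ therefore requires $S=\Omega(N)$.

### 3.3 Transformations of Higher Degree

In a problem of depth one, call a map between pure strategies **$k$-local** if each output action depends on the input actions at no more than $k$ information states. Such a map is a polynomial of degree at most $k$ in the sequence form. To define regret against these maps, let the learner output a distribution over pure strategies, and average each round's gain over that distribution. Without a memory limit, average regret $\varepsilon$ is attainable in $N^{O(k)}/\varepsilon^2$ rounds [19].

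For the lower bound we count only the bits carried between rounds. The learner has unlimited scratch space, a clock and free access to a random string.

**Theorem 4.** *For each $k\ge2$ there is a constant $C$ with the following property. Let $N,T\ge2$, and suppose $\Gamma=(\log_2NT)^C\le N$. There are a problem of depth one with at most $N$ sequences and an oblivious random adversary against which every learner with at most $N^k/\Gamma$ bits has expected $k$-local regret at least $T/\Gamma$.*

Take $\varepsilon=(\log N)^{-2C}$ and any polynomial bound on $T$. For large $N$, transformations of degree two require $\tilde\Omega(N^2)$ bits. At the same depth and accuracy, Theorem 3 handles all linear transformations with $\tilde O(N^{1+\delta})$ bits in polynomially many rounds.

## 4 Conclusions

In shallow games and at moderate accuracy, a sparse approximator of almost linear size can replace the quadratic table behind linear swap regret. No assumption on features or payoff structure is needed. This gives an affirmative answer, for that regime, to the question of approximating correlated equilibria with function approximation raised in [8]. Theorem 4 shows that the same guarantee is impossible for transformations of degree two.

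The exponents are large, and we make no claim of practical efficiency. The memory bound is subquadratic only when $H^2\varepsilon^{-10}$ is well below $N$. It remains open whether the dependence on depth can be removed, whether the dependence on $1/\varepsilon$ can be made logarithmic, and whether the factor $N^\delta$ can be avoided with polynomially many rounds.

## A Existing Results

**Theorem 5 (Zhang, Farina and Sandholm [20]).** *Every $A\in\Phi$ maps $Q$ into $Q$. Every linear map from $Q$ into $Q$ agrees on $Q$ with some $A\in\Phi$.*

In their terminology, the untimed communication deviations are exactly the linear deviations. By scaling, each $A\in\Phi$ maps flows to flows of the same mass.

The next construction is a version of the balanced strategy of [11].

**Lemma 3.** *Let $N_b$ count the sequences extending $b$, including $b$. The strategy $\mu$ that chooses $a\in\Sigma(s)$ with probability proportional to $N_a$ satisfies (1).*

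*Proof.* For $s\in\mathcal S(b)$ and $x\in Q$,

$$\sum_{a\in\Sigma(s)}N_a\frac{x(a)}{\mu(a)}=\frac{x(b)}{\mu(b)}\sum_{a\in\Sigma(s)}N_a.$$

By induction, the sum of $x/\mu$ over the extensions of $b$ is $N_bx(b)/\mu(b)$. Taking $b=\varnothing$ gives the identity. Applying it to a pure strategy that reaches $b$ gives $\mu(b)\ge1/N$. ∎

We also use the Hoeffding and Chernoff bounds, and the following consequence of Jensen's inequality.

**Lemma 4.** *If $\mathbb Ee^{Z_i}\le1$ for $i=1,\dots,h$, then $\mathbb E\max_iZ_i\le\ln h$.*

## B Proofs

### B.1 Proof of Lemma 1

Working upward from the leaves, define

$$\nu(b)=\max\Big\{z(b),\ \max_{s\in\mathcal S(b)}\sum_{a\in\Sigma(s)}\nu(a)\Big\}.$$

Every flow that dominates $z$ dominates $\nu$, so $\nu(\varnothing)\le\|z\|$. If $\nu(\varnothing)>\lambda$, replace $z$ and $\nu$ by zero.

Set $d(\varnothing)=\lambda$ and work downward, maintaining $\min(\nu,m)\le d\le m$. For $s\in\mathcal S(b)$,

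$$\sum_{a\in\Sigma(s)}\min\{\nu(a),m(a)\}\le\min\{\nu(b),m(b)\}\le d(b)\le m(b)=\sum_{a\in\Sigma(s)}m(a).$$

Start each $d(a)$ at $\min\{\nu(a),m(a)\}$. Raise these entries toward $m(a)$, in a fixed order, until they sum to $d(b)$. Every operation preserves the grid. ∎

### B.2 Proof of Lemma 2

Each $\Psi_u$ is monotone, convex and homogeneous of degree one in $G$. By the chain rule, $J(G)(b,a)$ is the total weight of paths from the root to $(b,a)$, with edge weights

$$\omega(u,v)=(\Psi_v/\Psi_u)^{p-1}$$

at choice nodes and one elsewhere.

**(a)** An average is at most the $\ell_p$ norm, so $\langle A,G\rangle\le\Psi(G)$ by induction over the graph. The equality is Euler's identity. Hölder's inequality gives $\sum_v\omega(u,v)\le(2N)^{1/p}$ at each choice node. Normalizing these weights produces $A\in\Phi$ with $J(G)\le(2N)^{2H/p}A\le e^\gamma A$.

**(b)** Passing from $G$ to $G'$ multiplies each $\Psi_u$ by a factor in $[1,1+\eta]$. Hence $J(G')\le(1+\eta)^{2pH}J(G)\le e^\gamma J(G)$. Convexity gives $\Psi(G')-\Psi(G)\le\langle J(G'),G'-G\rangle$.

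**(c)** Move along the segment $G_\theta=G+\theta(G'-G)$, writing a dot for the derivative in $\theta$. Put $\ell_u=\dot\Psi_u/\Psi_u\ge0$. At a choice node, $|\dot\omega(u,v)|\le p(\ell_u+\ell_v)\,\omega(u,v)$.

Let $f(u)$ be the total weight of paths from the root to $u$. By Euler's identity, the paths from $v$ to nodes $(b,a)$, each additionally weighted by $G_\theta(b,a)$, have total weight $\Psi_v$. Therefore

$$\langle G_\theta,|\dot J|\rangle\le p\sum_{u\text{ choice}}f(u)\sum_v\omega(u,v)\Psi_v(\ell_u+\ell_v)=2p\sum_{u\text{ choice}}f(u)\dot\Psi_u .$$

The equality uses $\sum_v\omega(u,v)\Psi_v=\Psi_u$ and $\sum_v\omega(u,v)\dot\Psi_v=\dot\Psi_u$.

Expand the last sum over paths. Each path's contribution to $\dot\Psi$ is counted once for every choice node on it, so the sum is at most $2H\dot\Psi$. Now use $G\le G_\theta$ and integrate. ∎

### B.3 Proof of Theorem 2

Sums over $t$ run over the steps completed before any halt.

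**The output covers the link outputs.** Suppose all predictors are valid. Lemma 2(a) and (3) give $\|M^l\|\le e^\gamma w+2\le3w$, so

$$\|z^0\|\le12wL/W=\lambda_0.$$

For $l\ge1$, (3) gives $z^l\le(1-2\gamma)B^l_td^{l-1}$, so

$$\|z^l\|\le(1-2\gamma)e^\gamma\lambda_{l-1}\le(1-\gamma)\lambda_{l-1}\le\lambda_l .$$

Thus the lower bound of Lemma 1 applies in every layer. Since $1/\Lambda\le\mu(b)/W\le M^l(b)/W$, we also have

$$z^0\ge\frac3W\sum_{l=1}^LM^l,\qquad z^l\ge(1-2\gamma)B^l_td^{l-1}-\frac3WM^l .$$

The output $x_t$ is a flow of mass one below $m$. If $x_t(b)<m(b)$, no layer exhausts the cap at $b$, so $d^l(b)\ge z^l(b)$ for all $l$. On these sequences,

$$x_t(b)\ge\frac{\mu(b)}W\qquad\text{and}\qquad x_t(b)\ge(1-2\gamma)\sum_{l=1}^L(B^l_td_t^{l-1})(b). \tag{4}$$

In particular, $x_t$ is strictly positive. Conditions 1 and 2 of Definition 1 give $\langle\mu,g_t\rangle/W\le\langle x_t,g_t\rangle\le1$. The sampling step is therefore well defined, and $\hat g_t$ has conditional mean $g_t$.

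**Regret.** By (1), $\langle A,U\rangle=WwN$ for every $A\in\Phi$. Lemma 2(a) then gives

$$L\Psi(U/\eta)\le2LWwN/\eta=\tfrac23\gamma\tau.$$

Each increment of $G^l_t$ is at most $U\le\eta G^l_t$, so Lemma 2(b) applies. Let $\Psi^l$ be the value of the final gain matrix of layer $l$. Put $Y=\sum_t\langle x_t,g_t\rangle\le\tau$ and $\hat Y=\sum_t\langle x_t,\hat g_t\rangle$, so that $\mathbb E\hat Y=\mathbb EY$. Since $\hat g_t$ is supported where (4) holds,

$$\sum_{l=1}^L\Psi^l\le\tfrac23\gamma\tau+e^{2\gamma}\sum_{t,l}\langle B^l_td_t^{l-1},\hat g_t\rangle\le\tfrac23\gamma\tau+\frac{e^{2\gamma}}{1-2\gamma}\hat Y . \tag{5}$$

Fix $(l,b,a)$. Let $X_t=\hat g_t(b)d_t^{l-1}(a)/U(b,a)\in[0,1]$, with conditional mean $\bar X_t$. Conditionally on the past and $g_t$,

$$\mathbb Ee^{-\gamma X_t}\le1-(1-e^{-\gamma})\bar X_t\le e^{-\gamma(1-\gamma)\bar X_t}.$$

Let $\Xi$ be the maximum of zero and the $LN^2$ sums $\sum_t((1-\gamma)\bar X_t-X_t)$. Lemma 4 gives

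$$\mathbb E\,\Xi\le\frac{\ln(1+LN^2)}\gamma\le\frac{4\ln(2N)}{\gamma^2}\le\frac1\eta,$$

where we used $L\le N/\gamma^2$. Simultaneously for all $A\in\Phi$ and all $l$, nonnegativity and Lemma 2(a) give

$$(1-\gamma)\sum_t\langle Ad_t^{l-1},g_t\rangle\le\Psi^l+\Xi\,WwN .$$

The last layer is not the input of any other. By condition 3, it contributes $\langle Ad_t^L,g_t\rangle\le\lambda_LN\le\gamma$ per step. Summing over layers and using (5),

$$\mathbb E\max_A\sum_t\langle Ax_t,g_t\rangle\le\gamma\tau+\frac{\gamma\tau}{1-\gamma}+\frac{e^{2\gamma}\,\mathbb EY}{(1-2\gamma)(1-\gamma)}\le\mathbb EY+9\gamma\tau .$$

The last inequality uses $e^{2\gamma}/((1-2\gamma)(1-\gamma))\le1+6\gamma$ for $\gamma\le1/20$.

**Halting.** Each prefix of the log determines a set of predictors and hence a forward pass. There are at most $2F$ prefixes. Consider a refit of $(l,b)$ with target matrix $B$ and scale $M$. Call it **unlucky** if its prediction differs from $(Bd^{l-1})(b)$ by more than $M/(2W)$ on the input $d^{l-1}$ of some prefix, earlier or later.

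Suppose a refit that is not unlucky is later found invalid against a target $B'$. Then

$$\sum_a|B'(b,a)-B(b,a)|\,m(a)\ge\frac{\mu(b)}{2W}. \tag{6}$$

Indeed, if the first condition of (3) fails, then $(Bm)(b)>M-\mu(b)>(B'm)(b)+\mu(b)$. If the second fails, use the triangle inequality, $d^{l-1}\le m$ and $M\ge\mu(b)$.

Each event (6) uses at least $1/(2\eta)$ of the total movement $\sum_t\langle U/\eta,|B^l_{t+1}-B^l_t|\rangle$. Different events involve different rows or disjoint sets of updates. By Lemma 2(c), and allowing for numerical error, the total movement of layer $l$ is at most

$$(4pH+2\gamma)\Psi^l\le6pH\Psi^l.$$

There are consequently at most $6\gamma\sum_l\Psi^l$ such events.

With probability at least $1-\gamma$, Markov's inequality gives $\hat Y\le\tau/\gamma$. Then (5) gives $\sum_l\Psi^l\le3\tau/\gamma$, so there are at most $18\tau$ events (6). At most $LN\le\tau$ further refits replace initial predictors. Every other refit replaces an unlucky one. Thus, if $\hat Y\le\tau/\gamma$ and the learner halts, at least $F/2$ refits are unlucky.

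It remains to bound the probability of this last event. The predictors use sampling as in [1], and we handle adaptivity by counting descriptions as in [9, 3]. The **outline** of a log omits the random lists. It retains the order of events, each refit's triple $(l,b,M/\mu(b))$, and the samples $b_t$. Since $M/\mu(b)\le2wN$, there are at most $\kappa^{2F}$ outlines, where $\kappa=3LwN^2$.

Give the $i$th refit its own independent random source. Fix an outline with $F$ refits and replay it, taking the scales and samples from the outline and generating the lists from these sources. If a prescribed scale is below $(Bm)(b)$, use an all-$\bot$ list and do not count that refit as unlucky. The actual run is the replay of its own outline, where this exception never occurs.

In a fixed replay, layer $0$ is determined at every prefix by the outline alone. By induction, all inputs $d^{l-1}$ and targets $B^l_t$ are determined by the random sources of layers below $l$. Conditional on those sources, the refits in layer $l$ are independent, and each prediction is an unbiased average of $n$ variables in $[0,M]$. Hoeffding's inequality and a union bound over prefixes show that each refit is unlucky with conditional probability at most

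$$\vartheta=4F\exp\Big(-\frac n{2W^2}\Big)\le\frac\gamma{4\kappa^4}.$$

Revealing the sources layer by layer, any specified $F/2$ refits are all unlucky with probability at most $\vartheta^{F/2}$. A union bound over outlines and subsets of refits gives

$$\kappa^{2F}2^F\vartheta^{F/2}=(4\kappa^4\vartheta)^{F/2}\le\gamma .$$

The learner therefore halts with probability at most $2\gamma$.

**Space and time.** We have $\tau=\tilde O(Nw^2H^2\gamma^{-6})$ and $n=\tilde O(w^2\gamma^{-4})$. The log occupies $\tilde O(Fn)=\tilde O(Nw^4H^2\gamma^{-10})$ bits. We show that the scratch space fits within this bound.

A forward pass, current or past, needs only the log and $O(NL)$ grid numbers of $\tilde O(1/\gamma)$ bits each. It does not consult any gain matrix. Row $b$ of $G^l_t$ is obtained by replaying the forward passes of the earlier steps $i$ with $b_i=b$.

To compute the soft values, traverse the decision tree depth first in the first coordinate of the deviator's graph. For each sequence $b$ or information state $s$, return the vector of values over the second coordinate:

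- At $b$, add row $b$ of $G^l_t$ to the vectors returned by $\mathcal S(b)$.
- At $s$, accumulate the entrywise $p$th powers of the vectors returned by $\Sigma(s)$, one child at a time. Then sweep upward through the second coordinate to obtain all values $\Psi_{(s,a)}$ and $\Psi_{(s,s')}$.

This keeps $O(H)$ vectors of length $O(N)$. To obtain row $b$ of $J(G^l_t)$, follow the path from $\varnothing$ to $b$ in the first coordinate. Propagate the path weights $f$ downward through the second coordinate, recomputing the needed value vectors. This takes polynomial time and $O(NH)$ numbers.

The calculation has depth $O(H)$. It uses only sums, products, quotients, powers up to $p$ and $p$th roots of nonnegative numbers, so there is no cancellation. Floating-point numbers with $\tilde O(H)$ bits therefore give the relative accuracy required of $B^l_t$. The validity tests and random draws are performed in exact rational arithmetic, one predictor at a time, within the same space bound. A step has at most $F$ refits, so its running time is polynomial. ∎

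### B.4 Proof of Theorem 4

The adversary adapts the tree constructions of [5, 15] by reusing node labels, so that their properties must be remembered. Encoding nodes as strategies with little overlap follows [7].

Put

$$D=\lfloor\log_2T\rfloor,\qquad \beta=\frac{(16D)^{-k}}{324D^3},\qquad \zeta=\frac\beta{12k},\qquad K=\left\lceil\frac{12k\ln N}\zeta\right\rceil .$$

For large enough $C$, we have $N\ge8DK^2$. Choose a prime $q$ between $N/(8DK)$ and $N/(4DK)$, so that $q\ge K$.

**A sparse code.** We need a set $\mathcal C$ of at least $\zeta q^k/2$ polynomials of degree less than $k$ over $\mathbb F_q$, evaluated at $K$ distinct points, with the following property. Fix any polynomial $v$ of degree less than $k$, any $k-1$ of the points, and any values at them. At most $2\zeta K$ members $v'\ne v$ of $\mathcal C$ take those values and agree with $v$ at another evaluation point.

Keep each polynomial independently with probability $\zeta$. Each instance of the property concerns at most $K$ polynomials, and fails with probability at most $e^{-\zeta K/3}\le N^{-4k}$. There are at most $N^{3k}$ instances. The size requirement fails with probability at most $e^{-\zeta q^k/8}\le1/8$. Hence such a code exists.

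**The adversary.** A **node** is a pair $(d,v)\in\{0,\dots,D\}\times\mathcal C$. Give each node of depth below $D$ independent, uniformly random left and right children at the next depth. Independently **mark** each node with probability $\pi=1/(8D)$. Fix a root at depth zero.

Index the first $2^D$ rounds by binary strings in lexicographic order, and give zero rewards afterward. Each string defines a path from the root. A round is **live** unless its path takes the right edge of a marked node, so it is live with probability at least $7/8$. In a live round, the path's node at depth $d$ has reward $1/2+d/(4D)$. An extra symbol $\star$ has reward one if the round is live and the path's last node is marked. All other rewards are zero. Denote these rewards by $\rho_t$.

The decision problem has one information state $i$ for each evaluation point. Its actions are $\star$ and the pairs in $\{0,\dots,D\}\times\mathbb F_q$, giving at most $N$ sequences in total. If $(d,v)$ is on the path, action $(d,v(i))$ at state $i$ earns $\rho_t(d,v)/K$. Action $\star$ earns $\rho_t(\star)/K$, and other actions earn zero.

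Because the adversary is oblivious, we may fix the learner's random string. Let it have $S\ge1$ bits, and let $R$ be its expected $k$-local regret. We may assume $R\le2^D/16$, since otherwise we are done.

**Decoding the learner's play.** Sample a pure strategy from the learner's distribution in round $t$, and read it at $k$ distinct random states. Let $P_t(d,v)$ be the probability that all $k$ actions agree with node $(d,v)$. At most one node agrees. Define

$$\mathcal R=\sum_u\max_{u'}\sum_tP_t(u)\big(\rho_t(u')-\rho_t(u)\big),$$

where $u$ ranges over nodes and $u'$ over nodes and $\star$.

Any map $u\mapsto u'$ induces a mixture of $k$-local transformations. At state $i$, read $i$ and $k-1$ other random states. If they decode to $u$, play the action corresponding to $u'$. Otherwise keep the original action.

This realizes the gain in $\mathcal R$ unless the decoded node is off the path but agrees at $i$ with the path's node at that depth. Condition on the pure strategy and the other $k-1$ states. The code property leaves at most $2\zeta K$ possible decoded nodes, each agreeing with the path's node at fewer than $k$ points. The exception thus has probability at most $2k\zeta K/(K-k+1)\le4k\zeta$, and

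$$\mathbb E\mathcal R\le R+4k\zeta\,2^D. \tag{7}$$

Let $Z$ be the total mass that $P_t$ places on path nodes in live rounds. Always playing the root earns at least $7/16$ per round in expectation, and $\star$ supplies at most $1/8$. Since $R\le2^D/16$, the learner earns at least $1/4$ per round from path nodes, on average over the first $2^D$ rounds.

A pure strategy that agrees with a node on a fraction $\alpha$ of the states decodes to it with probability at least $((\alpha-k/K)^+)^k$. Apply Jensen's inequality over rounds and depths. Since $K\ge16Dk$,

$$\mathbb EZ\ge2^D(16D)^{-k}. \tag{8}$$

**Mass on the path creates regret.** Write $Z=X+Y$, where $Y$ counts mass placed on a node when the path takes its right edge. Let $X^*$ be the part of $X$ placed on marked nodes.

Swapping an internal node to its right child gains $1/(4D)$ per unit of its $Y$-mass, loses at most one per unit of its $X$-mass, and loses nothing otherwise. A marked node has no $Y$-mass. Swapping it to its left child, or to $\star$ at depth $D$, gains at least $1/(4D)$ per unit of its $X$-mass. Hence

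$$Y\le4D(\mathcal R+X),\qquad X^*\le4D\mathcal R. \tag{9}$$

**Small memory cannot avoid the marks.** Fix a depth $d$. Its $2^d$ **visits** are the blocks of rounds sharing their first $d$ bits. Divide consecutive visits into groups of $h=\lceil\sqrt{|\mathcal C|S}\rceil$. A visit is a **repeat** if its node occurred earlier in the same group. Once two paths have diverged, they merge at each depth with probability at most $1/|\mathcal C|$. Thus a visit is a repeat with probability at most $hD/|\mathcal C|$.

Condition on all children and on the marks at other depths. For each visit, let $f\in[0,1]$ be its contribution to $X$ at depth $d$, divided by $2^{D-d}$. Let $\chi$ indicate whether its node is marked.

Start the learner at the beginning of a group from any fixed memory state. On a visit that is not a repeat, $f$ is determined by the marks of earlier visits in the group. This is because the current mark affects no reward before the left subtree is finished, or, at depth $D$, before the learner has acted. Conditionally on those earlier marks,

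$$\mathbb Ee^{-\chi f}=1-\pi(1-e^{-f})\le e^{-\pi f/2}.$$

The sum of $(\pi/2-\chi)f$ over the group's non-repeats therefore has exponential moment at most one. By Lemma 4, its maximum over the $2^S$ starting states has expectation at most $S$. For the first group the starting state is fixed, and the expectation is at most zero. There are at most $2^d/h$ later groups, and each repeat contributes at most $\pi/2$. Summing over the at most $2D$ depths,

$$\frac\pi2\mathbb EX-\mathbb EX^*\le2D\,2^D\Big(\frac Sh+\frac{\pi hD}{2|\mathcal C|}\Big)\le4D\,2^D\sqrt{S/|\mathcal C|}.$$

Together with (9), this yields

$$\mathbb EZ\le324D^3\Big(\mathbb E\mathcal R+2^D\sqrt{S/|\mathcal C|}\Big).$$

Combining it with (7) and (8),

$$\beta\le\frac R{2^D}+\frac\beta3+\sqrt{S/|\mathcal C|}.$$

If $S\le\beta^2|\mathcal C|/9$, then $R\ge\beta2^D/3\ge\beta T/6$. For fixed $k$, both $1/\beta$ and $N^k/|\mathcal C|$ are bounded by fixed powers of $\log_2NT$. Choosing $C$ large enough proves the theorem. ∎
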